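\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A Short Proof of the Gap Constrained Bound for Multiple Phased-Burst Correction Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given of Fong's gap constrained bound on binary linear block codes for multiple phased-burst correction (MPBC). The bound concerns end-around bursts whose error free gap is longer than every zero string inside the burst. Each burst is described by the distances between its successive ones, so that a single bijection counts the bursts of all lengths and weights. The triple sum of alternating sums in the original bound then reduces to one sum of generalized Fibonacci numbers. The proof covers the full range of parameters, and it gives a strictly larger lower bound on the number of cosets when two or more subblocks are correctable.
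\end{abstract}
\begin{IEEEkeywords}
Phased bursts, end-around bursts, code rate bounds, integer compositions, generalized Fibonacci numbers.
\end{IEEEkeywords}

\section{Introduction}

Errors on radio links and in storage media tend to arrive in clusters. When a codeword is divided into subblocks and each cluster stays inside one of them, the clusters are called \emph{phased-bursts}. Array codes for such errors were constructed in \cite{gms} and \cite{br}. For single burst correction (SBC), the classical limits on the code rate are the Reiger bound \cite{reiger} and the Abramson bound \cite[p.~202]{mceliece}. Fong \cite[Theorem 3.3]{fong} extended the count behind the Abramson bound to multiple phased-burst correction (MPBC), allowing bursts that fill more than half of a subblock. More recently, Bitzer \emph{et al.} \cite{bitzer} gave asymptotic packing bounds for phased-bursts drawn from general sets of patterns. The sizes of these sets are an input to their bounds, so the enumeration in \cite{fong} is not replaced by them.

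The purpose of this paper is to simplify the proof of Fong's bound. The original proof sorts the bursts by length, weight and longest zero string. It evaluates each class with the sieve theorem and a formula for integer solutions under lower bounds. Bursts of weight two are treated separately, using a theorem on the minimum burst weight, and single errors are added at the end. Here all of these steps are replaced by one bijection between bursts and compositions with a starting position. One binomial expansion then translates the result into the notation of \cite{fong}. The definition of a burst and the comparison of correctable patterns with cosets are the same as in \cite{fong}. The simplification is in the enumeration, and no result of \cite{fong} is assumed.

The tools are classical. Words with bounded runs were counted by generalized Fibonacci numbers in \cite{kautz} and \cite{carlitz}, and their description by compositions is standard in runlength-limited coding, see \cite{kovacevic}. Compositions whose parts are bounded by the first part were studied in \cite{kr}. The binomial expansion is de Moivre's solution of the dice problem, of which a modern account is \cite{bm}.

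\section{Preliminaries}

The notation for codes and for compositions is fixed first.

Throughout, $\mathcal{C}$ is a binary $(n,k)$ linear block code whose $n=tv$ positions form $t$ subblocks of length $v$. Positions in a subblock are read \emph{end-around}, i.e. modulo $v$. The code \emph{corrects} a set of error patterns if they lie in distinct cosets of $\mathcal{C}$. Such a set has at most $2^{n-k}$ members. The longest zero string of a word without zeros is taken to have length $0$, and empty sums are $0$.

A \emph{composition} of $m$ is an ordered list of positive integers, called parts, with sum $m$. For $g\ge0$, let $f_g(m)$ be the number of compositions of $m$ with no part larger than $g$. The empty list gives $f_g(0)=1$, and $f_g(m)=0$ for $m<0$. Removing the last part shows that
\begin{equation}\label{eqn:fib}
f_g(m)=f_g(m-1)+\cdots+f_g(m-g),\qquad m\ge1,
\end{equation}
so these are the generalized Fibonacci numbers.

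\section{Multiple phased-burst correction bound}

In this section, the bursts in one subblock are counted and the MPBC bound is stated. The notion of a burst is that of \cite[Definition 3.1]{fong}.

\begin{dfn}\label{dfn:burst}
An \emph{end-around burst} of length $b$, where $2\le b\le v$, is a cyclic shift of a word $1\,\mathbf{w}\,1\,0^{v-b}$ of length $v$ in which the longest zero string of $\mathbf{w}$ is shorter than the \emph{gap} $v-b$. A burst of length $1$ is a word of weight one.
\end{dfn}

The \emph{steps} of a burst are the distances between its successive ones, read from its first one to its last. As an example, for $v=10$ the word
\[
0\,1\,0\,0\,0\,\underline{1}\,0\,1\,1\,0
\]
is a burst of length $7$ that starts at the underlined symbol. Its steps are $2,1,3$. The distance across the gap, from the last one back to the start, is $4$. This distance always exceeds every step, which leads to the following count.

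\begin{thm}\label{thm:count}
For $1\le u\le v$, the number of end-around bursts of length at most $u$ in a subblock of length $v$ is
\begin{equation}\label{eqn:N}
N=v\sum_{b=1}^{u}f_{v-b}(b-1).
\end{equation}
\end{thm}

\begin{IEEEproof}
See Appendix \ref{app:count}.
\end{IEEEproof}

The bound of \cite{fong} is written with the following quantities. For $x,y\ge0$ and $e\ge-1$, let
\begin{equation}\label{eqn:A}
A(x,y,e)=\sum_{j}(-1)^j\binom{y+1}{j}\binom{x-j(e+1)}{y},
\end{equation}
where the sum is over $0\le j\le y+1$ with $j(e+1)\le x$. For $z\ge0$, let
\begin{equation}\label{eqn:B}
B(x,y,z)=A(x,y,z)-A(x,y,z-1),
\end{equation}
\begin{equation}\label{eqn:F}
F(x,y,z,v)=
\begin{cases}
1, & y=0,\ x=z<\lfloor \frac v2-2\rfloor,\\
B(x,y,z), & \text{otherwise},
\end{cases}
\end{equation}
and finally let
\begin{equation}\label{eqn:S}
S=v\sum_{x=0}^{u-2}\sum_{y=0}^{x}\sum_{z=0}^{v-x-3}F(x,y,z,v).
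\end{equation}

\begin{thm}\label{thm:bound}
Let $1\le u\le v$ and $1\le M\le t$. Suppose that a binary $(n,k)$ linear code with $n=tv$ corrects every error pattern that has at most $M$ non-zero subblocks, each an end-around burst of length at most $u$. Then
\begin{equation}\label{eqn:new}
2^{n-k}\ge\sum_{j=0}^{M}\binom tj N^j.
\end{equation}
Moreover $N=S+v$, and consequently
\begin{equation}\label{eqn:fong}
2^{n-k}\ge\sum_{j=1}^{M}\binom tj S^j+n+1.
\end{equation}
\end{thm}

\begin{IEEEproof}
See Appendix \ref{app:bound}.
\end{IEEEproof}

Inequality (\ref{eqn:fong}) is \cite[Theorem 3.3]{fong}. In that paper, $B(x,y,z)$ is also described as the number of \emph{non-zero} words of length $x$ and weight $y$ whose longest zero string has length $z$. This reading can only decrease $S$, so it is covered as well (see the remark in Appendix \ref{app:bound}).

In terms of the code rate $r_c=k/n$, (\ref{eqn:new}) reads
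\begin{equation}\label{eqn:rate}
r_c\le1-\frac1n\log_2\sum_{j=0}^{M}\binom tj\left[v\sum_{b=1}^{u}f_{v-b}(b-1)\right]^j.
\end{equation}
None of (\ref{eqn:A})--(\ref{eqn:S}) is needed to prove or to evaluate this form. For instance, with $v=10$ and $u=7$, the recurrence (\ref{eqn:fib}) gives
\[
N=10\,(1+1+2+4+8+15+24)=550.
\]

The right sides of (\ref{eqn:new}) and (\ref{eqn:fong}) are equal for $M=1$. For $M\ge2$ the first is strictly larger, because it includes patterns in which one subblock has a single error and another subblock is also in error. For $10$ subblocks of $100$ bits with $M=5$ and $u=2$, the counts are $N=200$ and $S=100$. Then (\ref{eqn:new}) requires at least $47$ parity bits, while (\ref{eqn:fong}) requires at least $42$.

\section{Single burst correction bound}

In this section, Theorem \ref{thm:bound} is specialized to $M=t=1$, which gives \cite[Corollary 1]{fong} in the following form.

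\begin{corollary}
If a binary $(n,k)$ linear code corrects the zero pattern and all end-around bursts of length at most $u$, where $1\le u\le n$, then
\begin{equation}\label{eqn:sbc}
2^{n-k}\ge 1+n\sum_{b=1}^{u}f_{n-b}(b-1).
\end{equation}
\end{corollary}

If $u\le\lfloor(n+1)/2\rfloor$, then $b-1\le n-b$ in every term, so the limit on the parts has no effect. Since $b-1$ has $2^{b-2}$ compositions for $b\ge2$, (\ref{eqn:sbc}) becomes
\begin{equation}
2^{n-k}\ge1+n\left(1+\sum_{b=2}^{u}2^{b-2}\right)=1+n2^{u-1}.
\end{equation}
This is the inequality underlying the Abramson bound \cite[p.~202]{mceliece}.

\section{Conclusion}

The gap constrained MPBC bound for binary linear codes has been derived from one bijection and one binomial expansion. The argument needs no sieve, no bound on the burst weight and no distinction between short and long bursts. It also puts the bound in a form that is computed by a Fibonacci recurrence and that counts more cosets whenever $M\ge2$.

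\appendices
\section{Proof of Theorem \ref{thm:count}}\label{app:count}

A step $d$ passes over $d-1$ zeros. Definition \ref{dfn:burst} therefore says that a burst of length $b$ is obtained by placing a one at any of the $v$ positions and then taking steps of size at most $v-b$ with total $b-1$, placing a one after each step. There are $v\,f_{v-b}(b-1)$ such choices.

In the resulting word, the end-around distances between successive ones are the chosen steps and the distance $v-b+1$ back to the start. The latter is strictly the largest, so the word determines $b$, the start and the steps. Distinct choices thus give distinct words, and summing over $b$ gives (\ref{eqn:N}). $\hfill\blacksquare$

\section{Proof of Theorem \ref{thm:bound}}\label{app:bound}

There are $\binom tjN^j$ patterns with a burst of length at most $u$ in exactly $j$ subblocks and zeros elsewhere. For $0\le j\le M$ these patterns all lie in distinct cosets, which proves (\ref{eqn:new}).

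It remains to identify $S$. Let $g,y\ge0$. Since $T^{y+1}/(1-T)^{y+1}=\sum_{m\ge0}\binom my T^{m+1}$, the binomial theorem gives
\begin{align*}
(T+\cdots+T^g)^{y+1}
&=(1-T^g)^{y+1}\sum_{m\ge0}\binom my T^{m+1}\\
&=\sum_{x\ge0}A(x,y,g-1)\,T^{x+1}.
\end{align*}
Hence $A(x,y,g-1)$ counts the compositions of $x+1$ into $y+1$ parts of size at most $g$. In particular $A(x,y,-1)=0$ and $B(x,0,x)=1-0=1$, so $F=B$ in both cases of (\ref{eqn:F}). With $g=v-x-2$, the sum over $z$ in (\ref{eqn:S}) telescopes:
\[
\sum_{y=0}^{x}\sum_{z=0}^{g-1}B(x,y,z)=\sum_{y=0}^{x}A(x,y,g-1)=f_g(x+1).
\]
This is the term $b=x+2$ of the sum in (\ref{eqn:N}). The remaining term $b=1$ equals $1$, so $N=S+v$.

The terms $j=0,1$ of (\ref{eqn:new}) now add up to $tS+n+1$, and $N^j\ge S^j$ in the others. This gives (\ref{eqn:fong}). $\hfill\blacksquare$

\emph{Remark.} Taking the steps of $1\,\mathbf{w}\,1$ matches the words $\mathbf{w}$ of length $x$ and weight $y$ with the compositions of $x+1$ into $y+1$ parts. The expansion above therefore shows that (\ref{eqn:B}) counts all such words whose longest zero string has length exactly $z$. In particular it vanishes for $x<y+z$, and leaving out the all-zero words can only decrease $F$ and $S$.

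\end{document}
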